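\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{\bf Limits of Instance-Wise Derandomization\\ for Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buchbinder and Feldman derandomized two algorithms for submodular maximization, Double Greedy and Random Greedy, while preserving their worst-case approximation ratios. The method of conditional expectations preserves more whenever it applies: its output is as good as the randomized algorithm's expected value on every instance. We ask what fraction of this expected value can be guaranteed by a deterministic algorithm with a value oracle.

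For Double Greedy the answer is exactly $1/2$. For every deterministic algorithm making $2^{o(n/(\log n\log\log n))}$ queries, there is a non-negative submodular function on which Double Greedy obtains a $1-o(1)$ fraction of the optimum and the deterministic algorithm obtains at most a $1/2+o(1)$ fraction. Thus, competing with this one linear-time algorithm is as hard as competing with the optimum, and the derandomization of Buchbinder and Feldman is the best possible. In contrast, the value of a uniformly random set was recently shown to be deterministically attainable up to a factor of $1-\eps$.

For Random Greedy on monotone functions the answer is exactly $1-1/e$. We also show that on non-monotone functions Random Greedy loses even its constant worst-case ratio when its coins come from a fixed sample space of subexponential size.
\end{abstract}

\section{Introduction}

There are two things that one may wish to keep when removing the randomness from an approximation algorithm. The first is its approximation ratio. The second is its performance on each individual input, which can be much better than the ratio suggests. The method of conditional expectations keeps both, and so does the enumeration of a sample space that preserves the expected value of the output.

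A function $f\colon 2^{\cN}\to\mathbb{R}$ is \emph{submodular} if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\cN$, and \emph{monotone} if $f(A)\le f(B)$ whenever $A\subseteq B$. Algorithms access such a function through a value oracle. Buchbinder and Feldman~\cite{BF18} pointed out that the oracle gets in the way of conditional expectations, and that small sample spaces do not appear to help either. They introduced a different method, which stores a small distribution over partial solutions and updates it using an extreme point of a linear program. With it they matched the ratio $1/2$ of Double Greedy~\cite{BFNS15} for unconstrained maximization, and the ratio $1/e$ of Random Greedy~\cite{BFNS14} for a cardinality constraint.

Their linear programs enforce the inequalities used in the worst-case analysis, and the resulting distributions need not resemble those of the randomized algorithms. This suggests the following question. Call a deterministic algorithm an \emph{$\alpha$-derandomization} of a randomized one if, on every instance, its output is worth at least $\alpha$ times the randomized algorithm's expected value. What is the best $\alpha$ for Double Greedy and for Random Greedy? An $\alpha$-approximation algorithm is trivially an $\alpha$-derandomization. One might expect to do much better, since the benchmark is reached by a very simple algorithm. In particular, hardness results that apply also to randomized algorithms say nothing about this question.

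\subsection{Our results}

We show that the trivial bound cannot be improved. Throughout, $n=|\cN|$, and $\OPT$ is the value of an optimal feasible set. Our bounds cover algorithms with limited randomness as well. We say that an algorithm has \emph{size} $2^r(q+1)$ if it uses at most $r$ random bits and makes at most $q$ oracle queries. The queries may be adaptive, and the computation is unrestricted.

\begin{theorem}\label{thm:unconstrained}
For every $\eps>0$ there is $c>0$ such that the following holds for all large $n$. For every algorithm of size at most $2^{cn/(\log n\log\log n)}$ for the problem $\max_{S\subseteq\cN}f(S)$, there is a non-negative submodular function $f$ on which
\begin{itemize}
\item Double Greedy obtains at least $(1-\eps)\cdot\OPT$ with probability at least $1-\eps$, and
\item the given algorithm never obtains more than $(1/2+\eps)\cdot\OPT$.
\end{itemize}
\end{theorem}

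Here Double Greedy processes the elements in an arbitrary order that is fixed in advance. The algorithm of~\cite{BF18} is a $1/2$-derandomization making $O(n^2)$ queries, so the constant $1/2$ is tight. Exhaustive search makes $2^n$ queries, so the exponent is tight up to the logarithmic factors. Moreover, the hard instances can be made independent of the algorithm.

\begin{corollary}\label{cor:single}
There is a single sequence $(f_n)$ of non-negative submodular functions on which Double Greedy obtains $(1-o(1))\cdot\OPT$ in expectation, while every deterministic polynomial-time algorithm obtains at most $(1/2+o(1))\cdot\OPT$.
\end{corollary}

It is easy to hide the location of a good solution in tiny perturbations of sets that a given deterministic algorithm does not query. The difficulty is that Double Greedy does not look for such hints. Its probabilities depend on ratios of marginal values, and a tiny perturbation barely affects an element of significant weight. Our proof overcomes this with two gadgets. The first makes the algorithm's own coin flips amplify a hint exponentially. The second is a hard instance in which getting a short prefix nearly right forces the algorithm to get almost everything else right.

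Our second result is the analogue for a cardinality constraint. Its proof is simpler, because Random Greedy ranks elements and is therefore sensitive to tiny perturbations.

\begin{theorem}\label{thm:cardinality}
For every $\eps>0$ there are $c,C>0$ such that the following holds for all $k\ge C$ and $n\ge Ck$. For every algorithm of size at most $2^{ck}$ for the problem $\max_{|S|\le k}f(S)$, there is a non-negative monotone submodular function $f$ on which
\begin{itemize}
\item Random Greedy obtains at least $(1-\eps)\cdot\OPT$ with probability at least $1-\eps$, and
\item the given algorithm never obtains more than $(1-1/e+\eps)\cdot\OPT$.
\end{itemize}
\end{theorem}

For monotone functions this is tight, by the classical greedy algorithm~\cite{NWF78}. Finally, in Section~\ref{sec:space} we show that running Random Greedy on $w$ fixed coin sequences and keeping the best output has a worst-case ratio of at most $(\log_2 w+3)/k$. A constant ratio thus requires $2^{\Omega(k)}$ sequences, whereas the instance-dependent distribution of~\cite{BF18} needs only $k^2+1$ sets.

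\subsection{Previous Results}

Feige et al.~\cite{FMV11} showed that a uniformly random set is a $1/4$-approximation for unconstrained maximization, and that a ratio of $1/2+\eps$ requires exponentially many queries. The ratio $1/2$ was attained with randomization in~\cite{BFNS15} and without it in~\cite{BF18}. Under a matroid constraint, deterministic algorithms now approach the optimal randomized ratios for both monotone~\cite{BF24} and non-monotone~\cite{CGLSZ} functions. On the negative side, Huang and Borodin~\cite{HB14} bounded the ratios of deterministic algorithms that resemble Double Greedy, and Pena and Borodin~\cite{PB19} studied online algorithms that maintain several solutions. All these results concern worst-case ratios.

The closest work to ours concerns the uniformly random set. Chekuri et al.~\cite{CUV26} showed that limited independence does not preserve its value. Adamczyk et al.~\cite{AUV26} then constructed, for every fixed $\eps>0$, a sample space of polynomial size that preserves this value up to a factor of $1-\eps$ for every non-negative submodular function. In our terms, the random set has a $(1-\eps)$-derandomization. They also showed that a polynomial family of independent random sets can lose a factor of $1/2$. Theorem~\ref{thm:unconstrained} shows that for Double Greedy this loss is suffered by every small sample space, and also by every adaptive deterministic algorithm. We know of no earlier bound below $1$ on the best derandomization factor for Double Greedy or Random Greedy.

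We use several known ideas. Each window of the lock in Section~\ref{sec:unconstrained} is a variant of the hard function of~\cite{FMV11}, and the proof of Theorem~\ref{thm:cardinality} starts from a function in the style of Nemhauser and Wolsey~\cite{NW78}. Submodular functions tailored to a given family of sets appear in~\cite{BH11,AUV26}. Absorbing an arbitrary perturbation into a strictly submodular term is a standard device (see, e.g.,~\cite{NB05}). So are slice functions, which we take from monotone circuit complexity, and the halving argument~\cite{L88}.

\section{Additional Notation}

We write $S+u$ and $S-u$ for $S\cup\{u\}$ and $S\setminus\{u\}$, $x^+$ for $\max\{x,0\}$, and $\ind[\cdot]$ for an indicator. The \emph{marginal} of $u\notin S$ is $f(S+u)-f(S)$. The \emph{second difference} of distinct $u,v\notin S$ is $f(S+u+v)-f(S+u)-f(S+v)+f(S)$. A function is submodular if and only if all its second differences are non-positive.

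The \emph{trace} of an algorithm on a function $g$ is the family of all sets that it queries or returns when given $g$, over all settings of its random bits. The number of sets in the trace is at most the size of the algorithm. Induction on the queries gives the following.

\begin{observation}\label{obs:trace}
If $f$ agrees with $g$ on the trace of an algorithm on $g$, then for every setting of its random bits the algorithm returns the same set, with the same value, on $f$ and on $g$.
\end{observation}

\section{Unconstrained Submodular Maximization}\label{sec:unconstrained}

In this section we prove Theorem~\ref{thm:unconstrained}. Double Greedy is given as Algorithm~\ref{alg:double}.

\begin{algorithm}[h]
\caption{\textsf{Double Greedy}$(f)$~\cite{BFNS15}}\label{alg:double}
Let $X\gets\varnothing$ and $Y\gets\cN$.\\
\For{each $u\in\cN$, in the fixed order}{
Let $a\gets f(X+u)-f(X)$ and $b\gets f(Y-u)-f(Y)$.\\
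With probability $a^+/(a^++b^+)$, taken to be $1$ if $a^+=b^+=0$, \emph{add} $u$ to $X$.\\
Otherwise, \emph{remove} $u$ from $Y$.
}
\Return{$X$}.
\end{algorithm}

Submodularity gives $a+b\ge0$. Hence, $u$ is surely removed if $a<0$, and surely added if $b<0$.

We construct a reference function $g$ and, for any small family $\cQ$ of sets, a function $f$ that agrees with $g$ on $\cQ$. The function $f$ is a sum of three parts. The \emph{lock} holds almost all the value, and doubles this value on sets close to a secret sign vector. The \emph{test} reveals the first $m$ secret signs, very faintly, to sets that differ from all the sets of $\cQ$ on the first $2m$ elements. The \emph{amplifier} carries these signs from the test to the lock.

\paragraph{The ground set.}
Let $L\ge2$ be an integer constant, and let $m$ be an even integer that is sufficiently large in terms of $L$. Define
\[
M=Lm,\qquad \tau=\frac{m}{40L},\qquad R=2\lceil\log_2m\rceil,\qquad
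N_s=\big\lceil 5\ln\big(L(R-s+2)\big)\big\rceil\quad(1\le s\le R).
\]
Note that $R$ is even, $2^R\ge m^2$ and $\tau\ge4$. The ground set consists of the following elements, listed in the order in which they are processed.
\begin{enumerate}
\item The test elements $T=\{p_1,p'_1,\dots,p_m,p'_m\}$.
\item For each $i=0,\dots,m-1$, a \emph{chain} of groups $U_{i,1},\dots,U_{i,R}$, where $|U_{i,s}|=N_s$.
\item The lock elements $v_0,v_1,\dots,v_{M+m-1}$.
\end{enumerate}
For $0\le i<m$ we also write $U_{i,R+1}=\{v_i\}$. A \emph{secret} is a vector $(o_0,\dots,o_{M+m-1})$ of signs $\pm1$ with $o_{2j+1}=-o_{2j}$ for every $j$. The sum of a secret over any interval of indices lies in $[-2,2]$.

\paragraph{The test.}
Call $A\subseteq T$ \emph{fresh} if $A\ne Q\cap T$ for every $Q\in\cQ$. For $0\le i<m$, let
\[
\varphi_i(A)=\begin{cases}
1&\text{if $|A|<m$},\\
\ind[\text{$A$ is fresh and $o_i=1$}]&\text{if $|A|=m$},\\
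0&\text{if $|A|>m$}.
\end{cases}
\]
Writing $A=S\cap T$, we define
\[
f_{\rm test}(S)=6m^2\sum_{j=1}^m\ind\big[|A\cap\{p_j,p_j'\}|=1\big]+m|A|(2m-|A|)
+\sum_{i=0}^{m-1}\varphi_i(A)\cdot\ind[S\cap U_{i,1}\ne\varnothing].
\]

\paragraph{The amplifier.}
This part depends on neither $\cQ$ nor the secret:
\[
f_{\rm amp}(S)=\sum_{i=0}^{m-1}\Bigg(2^{R-1}\cdot\ind[v_i\notin S]+\sum_{s=1}^R2^s\Big(\ind[S\cap(U_{i,s}\cup U_{i,s+1})\ne\varnothing]+|U_{i,s}\setminus S|\Big)\Bigg).
\]

\paragraph{The lock.}
Let $\sigma_j(S)=1$ if $v_j\in S$, and $\sigma_j(S)=-1$ otherwise. For $0\le i\le M$, \emph{window} $i$ is the interval $W_i=\{i,\dots,i+m-1\}$, and its \emph{weight} is $M-i$. Let $\psi(y)=((|y|-\tau)^+)^2$, and define
\[
x_i(S)=\sum_{j\in W_i}\sigma_j(S),\qquad d_i(S)=\sum_{j\in W_i}o_j\sigma_j(S),\qquad
h_i(S)=m^2-x_i(S)^2+\psi(d_i(S)),
\]
\[
f_{\rm lock}(S)=\lambda\sum_{i=0}^M(M-i)\,h_i(S),\qquad\text{where }\lambda=\frac{2^R}{20m^2M}.
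\]
We will use that $\psi'$ is $2$-Lipschitz, that $|\psi'(y)|\le2|y|$, and that $\psi'(y)\ge2(y-\tau)$ for all real $y$.

\medskip
Let $f=f_{\rm test}+f_{\rm amp}+f_{\rm lock}$. The reference function $g$ is defined in the same way, except that every $\varphi_i(A)$ is replaced by $\ind[|A|<m]$ and $\psi$ is replaced by $0$. Thus, $g$ depends on neither $\cQ$ nor the secret. We measure values in units of
\[
V=\lambda m^2\sum_{i=0}^M(M-i)=\frac{2^R(M+1)}{40}\ge\frac{Lm2^R}{40}.
\]
We start with some basic properties of the construction.

\begin{observation}\label{obs:basic}
The following hold for every family $\cQ$ and every secret.
\begin{enumerate}
\item The functions $f$ and $g$ are non-negative and submodular.
\item $\max_S g(S)\le(1+\gamma)V$ and $\max_S f(S)\le(2+\gamma)V$, where $\gamma=O(\log L/L)$.
\item Every marginal of $f_{\rm lock}$ has absolute value less than $2^{R-1}$.
\end{enumerate}
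\end{observation}

\begin{proof}
All the parts are non-negative since $|x_i|\le m$. We check submodularity for $f$, and the same argument applies to $g$. The amplifier is a sum of coverage functions and modular functions, and the first sum in $f_{\rm test}$ is a cut function. Consider the remaining two terms of $f_{\rm test}$.
\begin{itemize}
\item For two elements of $T$, the second difference of $m|A|(2m-|A|)$ is $-2m$, and each of the $m$ products contributes at most $2$.
\item For one element of $T$ and one of $U_{i,1}$, the second difference is non-positive, because $\varphi_i$ is non-increasing and $\ind[S\cap U_{i,1}\neq\varnothing]$ is non-decreasing.
\item For two elements of $U_{i,1}$, it is $\varphi_i(A)\ge0$ times a second difference of a coverage function.
\end{itemize}
For all other pairs it is $0$. Finally, adding an element of window $i$ increases $x_i$ by $2$ and changes $d_i$ by $\pm2$. For two such elements, the second difference of $-x_i^2$ is $-8$, and that of $\psi(d_i)$ is at most $8$ since $\psi'$ is $2$-Lipschitz. Hence $h_i$ is submodular.

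For the second item, the lock contributes at most $V$ to $g$ and at most $2V$ to $f$. The test contributes at most $8m^3\le8m2^R$. Substituting $j=R-s$, the amplifier contributes at most
\[
m2^R\Big(\frac12+\sum_{j\ge0}2^{-j}\big(2+5\ln(L(j+2))\big)\Big)=O(m2^R\log L).
\]
The last two contributions add up to $O(\log L/L)\cdot V$.

For the third item, adding an element changes each of $x_i^2$ and $\psi(d_i)$ by at most $4m$. The element lies in at most $m$ windows, each of weight at most $M$. So its marginal has absolute value at most $8m^2M\lambda=0.4\cdot2^R$.
\end{proof}

From now on we assume that $|\cQ|\le\exp(m/(10^4L^2))$.

\begin{lemma}\label{lem:hide}
There is a secret for which $f(Q)=g(Q)$ for every $Q\in\cQ$.
\end{lemma}

\begin{proof}
For $Q\in\cQ$ the set $Q\cap T$ is not fresh, so the test takes the same value in $f$ and in $g$. It remains to find a secret with $|d_i(Q)|\le\tau$ for all $i$ and all $Q\in\cQ$.

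Choose the signs $o_{2j}$ independently and uniformly. Then $d_i(Q)=\sum_jc_jo_{2j}$ for fixed coefficients satisfying $c_j^2\le2\,|W_i\cap\{2j,2j+1\}|$, and so $\sum_jc_j^2\le2m$. By Hoeffding's inequality,
\[
\Pr[|d_i(Q)|>\tau]\le2\exp\Big(-\frac{\tau^2}{4m}\Big)=2\exp\Big(-\frac{m}{6400L^2}\Big).
\]
For large $m$, the sum of this bound over the $(M+1)|\cQ|$ choices of $i$ and $Q$ is less than $1$.
\end{proof}

Fix such a secret. The next three lemmata follow Algorithm~\ref{alg:double} through the three parts of $f$. We say that $v_j$ is \emph{correct} if it is added and $o_j=1$, or if it is removed and $o_j=-1$.

\begin{lemma}\label{lem:test}
The set $A$ of added test elements has size $m$, and it is fresh with probability at least $1-|\cQ|\cdot(2/3)^m$.
\end{lemma}

\begin{proof}
Apart from the term of its own pair, the terms of $f$ contribute at most $m(2m-1)+m=2m^2$ in absolute value to a marginal of a test element. When $p_j$ is processed, its pair contributes $6m^2$ to both $a$ and $b$. Thus $a,b\in[4m^2,8m^2]$, and each of the two decisions has probability at most $2/3$.

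If $p_j$ is added, then $p'_j$ has $a\le-4m^2$ and is removed. If $p_j$ is removed, then $p'_j$ has $b\le-4m^2$ and is added. Hence $|A|=m$, and every particular set is obtained with probability at most $(2/3)^m$. At most $|\cQ|$ subsets of $T$ are not fresh.
\end{proof}

\begin{lemma}\label{lem:amp}
Condition on any fresh outcome $A$. With probability at least $1-40/L$, at most $\tau$ of the elements $v_0,\dots,v_{m-1}$ are incorrect.
\end{lemma}

\begin{proof}
Call $U_{i,1}$ \emph{enabled} if $\varphi_i(A)=1$. Since $A$ is fresh and $|A|=m$, this happens exactly when $o_i=1$. For $2\le s\le R+1$, call $U_{i,s}$ enabled if no element of $U_{i,s-1}$ is added.

Let $s\le R$, and consider an element of $U_{i,s}$ that is processed before any element of its group has been added. The coverage term of $U_{i,s}\cup U_{i,s+1}$ contributes $2^s$ to $a$. It contributes $0$ to $b$, because $U_{i,s+1}\subseteq Y$. The term $2^s|U_{i,s}\setminus S|$ contributes $-2^s$ to $a$ and $2^s$ to $b$. The only other relevant term is the one linking $U_{i,s}$ to the previous group, or to the test if $s=1$. It contributes $2^{s-1}$ to $a$ if the group is enabled, and $0$ otherwise. It contributes $0$ or $-2^{s-1}$ to $b$. Therefore,
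\[
a=2^{s-1}\cdot\ind[\text{$U_{i,s}$ is enabled}]\qquad\text{and}\qquad 0<b\le2^s.
\]
If the group is not enabled, all its elements are removed. If it is enabled, then until the first addition each element is added with probability at least $1/3$.

Say that chain $i$ \emph{fails} if, for some $s\le R$, the group $U_{i,s}$ is enabled and none of its elements is added. As $5\ln(3/2)>2$, this has probability at most
\[
\sum_{s=1}^R(2/3)^{N_s}\le\sum_{s=1}^R\frac1{L^2(R-s+2)^2}\le\frac1{L^2}.
\]
In a chain that does not fail, enabled and non-enabled groups alternate. Since $R$ is even, $U_{i,R+1}=\{v_i\}$ is then enabled exactly when $o_i=1$.

When $v_i$ is processed, $X$ and $Y$ agree on $U_{i,R}$. So the marginal of $v_i$ in $f_{\rm amp}$ is the same at $X$ and at $Y-v_i$. It equals $2^{R-1}$ if $\{v_i\}$ is enabled, and $-2^{R-1}$ otherwise. By Observation~\ref{obs:basic}, the lock cannot change these signs. Hence $b<0$ in the first case and $a<0$ in the second, so $v_i$ is correct whenever its chain does not fail. By Markov's inequality, more than $\tau$ chains fail with probability at most $m/(L^2\tau)=40/L$.
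\end{proof}

The next lemma shows that from this point on the lock needs no outside help. This is what allows it to be worth much more than the amplifier.

\begin{lemma}\label{lem:lock}
If at most $\tau$ of the elements $v_0,\dots,v_{m-1}$ are incorrect, then all of $v_m,\dots,v_M$ are correct, and the output has value at least $(2-9/L)V$.
\end{lemma}

\begin{proof}
Let $m\le j\le M$, and assume by induction that $v_m,\dots,v_{j-1}$ are correct. Consider the time at which $v_j$ is processed. Let $Z=X$ if $o_j=-1$, and $Z=Y$ if $o_j=1$. In both cases $\sigma_{j'}(Z)=o_j$ for every $j'\ge j$. Let $\Delta$ be the change in $f(Z)$ caused by flipping $\sigma_j$ from $o_j$ to $-o_j$. Then $\Delta=a$ in the first case and $\Delta=b$ in the second, so it suffices to prove that $\Delta<0$. Only the lock depends on $v_j$.

The windows containing $j$ are $W_{j-\ell}$ for $\ell=0,\dots,m-1$. Window $j-\ell$ has $\ell$ indices before $j$ and $m-1-\ell$ indices after $j$. Let $x'$ and $d'$ be the sums $x_{j-\ell}(Z)$ and $d_{j-\ell}(Z)$ with the term of $j$ omitted. At most $\tau$ of the earlier elements are incorrect, and the secret sums to at most $2$ in absolute value on every interval. Thus,
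\[
o_jx'\le(m-1-\ell)+2\tau+2\qquad\text{and}\qquad d'\ge\ell-2\tau-2.
\]
The flip changes $h_{j-\ell}$ by
\begin{align*}
4o_jx'-\big(\psi(d'+1)-\psi(d'-1)\big)&\le4o_jx'-4(d'-\tau)\\
&\le4(m-1-2\ell+5\tau+4)\le4(m-1-2\ell+6\tau),
\end{align*}
where the first inequality uses $\psi'(y)\ge2(y-\tau)$ and the last uses $\tau\ge4$. The weight of this window is $M-j+\ell\in[0,M]$. Since $\sum_\ell(m-1-2\ell)=0$ and $\sum_\ell\ell(m-1-2\ell)=-(m^3-m)/6$, we get
\[
\frac{\Delta}{4\lambda}\le\sum_{\ell=0}^{m-1}(M-j+\ell)(m-1-2\ell+6\tau)
\le6\tau mM-\frac{m^3-m}6=\frac{3m^3}{20}-\frac{m^3-m}6<0.
\]
This completes the induction.

For $m\le i\le M-m+1$, all the elements of window $i$ are correct. The output then has $|x_i|\le2$ and $d_i=m$, so $h_i\ge m^2-4+(m-\tau)^2\ge(2-1/L)m^2$. There are at most $2m$ other windows. Their weight is at most $2mM$, which is at most a $4/L$ fraction of the total weight $M(M+1)/2$. The output is therefore worth at least $(2-1/L)(1-4/L)V\ge(2-9/L)V$.
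\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:unconstrained}]
For constant $L$, the construction has $(L+3)m+m\sum_sN_s=O(m\log m\log\log m)$ elements. Given $n$, we may thus choose an even $m=\Theta(n/(\log n\log\log n))$ for which it fits, and append elements that do not affect $f$ or $g$. If $c$ is small enough in terms of $L$, then $2^{cn/(\log n\log\log n)}\le\exp(m/(10^4L^2))$.

Let $\cQ$ be the trace of the given algorithm on $g$, and define $f$ using the secret of Lemma~\ref{lem:hide}. By Observations~\ref{obs:trace} and~\ref{obs:basic}, the algorithm obtains at most $(1+\gamma)V$ on $f$. By Lemmata~\ref{lem:test}, \ref{lem:amp} and~\ref{lem:lock}, Double Greedy obtains at least $(2-9/L)V$ with probability at least
\[
1-|\cQ|\cdot(2/3)^m-40/L\ge1-41/L.
\]
In particular, for $L>41$ we have $(2-9/L)V\le\OPT\le(2+\gamma)V$. Since $\gamma=O(\log L/L)$, the theorem follows by choosing $L$ large enough in terms of $\eps$.
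\end{proof}

\noindent\textbf{Remark:} The expected value of Double Greedy is at most about $V$ on $g$, and is about $2V$ on $f$. So even the first expectation needed by the method of conditional expectations cannot be confined deterministically to an interval whose endpoints have ratio $2-\eps$, within our query bound.

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Enumerate all deterministic oracle programs. Consider the algorithm that uses $\lceil\log_2n\rceil$ random bits to select one of the first $n$ programs, and runs it for $2^{\sqrt n}$ steps. It returns $\varnothing$ if the program does not return a set by then. Its size is at most $2n(2^{\sqrt n}+1)$, so Theorem~\ref{thm:unconstrained} applies to it for every fixed $\eps$ and all large $n$. Let $f_n$ be the resulting function, where $\eps$ tends to $0$ sufficiently slowly with $n$. For all large $n$, any given polynomial-time program is among the first $n$ programs and is run to completion.
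\end{proof}

\section{Cardinality Constraints}

In this section we prove Theorem~\ref{thm:cardinality}. Random Greedy is given as Algorithm~\ref{alg:random}, with its coins written explicitly.

\begin{algorithm}[h]
\caption{\textsf{Random Greedy}$(f,k)$~\cite{BFNS14}}\label{alg:random}
Let $S_0\gets\varnothing$, and draw $(\omega_1,\dots,\omega_k)$ uniformly from $\{1,\dots,k\}^k$.\\
\For{$i=1$ \KwTo $k$}{
Sort $\cN\setminus S_{i-1}$ by decreasing marginal at $S_{i-1}$, breaking ties in a fixed way.\\
If position $\omega_i$ holds an element $u$ with a positive marginal, let $S_i\gets S_{i-1}+u$.\\
Otherwise, let $S_i\gets S_{i-1}$.
}
\Return{$S_k$}.
\end{algorithm}

The following observation lets us decide how ties are broken. Let $B(S)=n|S|(3n-|S|)$.

\begin{observation}\label{obs:perturb}
For every $\pi\colon2^{\cN}\to[0,n]$, the function $P_\pi=(B+\pi)/(3n^3)$ is submodular, has strictly positive marginals, and takes values in $[0,1]$.
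\end{observation}

\begin{proof}
The second differences of $B$ equal $-2n$, and those of $\pi$ are at most $2n$. The marginals of $B$ are at least $n(n+1)$, and those of $\pi$ are at least $-n$. Finally, $0\le B\le2n^3$.
\end{proof}

Assume $\eps\le1$, and let $\beta=\eps/10$, $t=\lceil\beta k\rceil$ and $\rho=1-1/k$. Given a set $O\subseteq\cN$ of size $2k$, write $z=z(S)=\min\{k,(|S\cap O|-t)^+\}$, and define
\[
h(S)=\min\big\{1-\beta,\;1-\rho^{|S|}\big\},\qquad
h_O(S)=\min\big\{1-\beta,\;1-\rho^{|S|-z}(1-z/k)\big\}.
\]

\begin{observation}\label{obs:planted}
The functions $h$ and $h_O$ are non-negative, monotone and submodular. At every set $S$, the marginal in $h_O$ of an element of $O\setminus S$ is at least that of an element outside $O\cup S$.
\end{observation}

\begin{proof}
The function $h$ is a non-decreasing concave function of $|S|$ with $h(\varnothing)=0$. Consider $h_O$ before the truncation at $1-\beta$. The marginal of an element outside $O$ is $\rho^{|S|-z}(1-z/k)/k$. The marginal of an element of $O$ is $\rho^{|S|-z}/k$ if $z<k$, and $0$ if $z=k$. The latter marginal is at least the former, and both are non-negative. Both are non-increasing in $S$, because $z$ and $|S|-z$ are non-decreasing. Truncation of a monotone submodular function preserves all the claimed properties.
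\end{proof}

The next lemma hides $O$ from a given family of sets.

\begin{lemma}\label{lem:hide2}
If $n\ge8ek\ln(1/\beta)/\beta$ and $|\cQ|\le2^t$, then there is a choice of $O$ for which $h_O$ agrees with $h$ on $\cQ$.
\end{lemma}

\begin{proof}
We have $h_O\ge h$, since $1-z/k\le\rho^z$. So both functions equal $1-\beta$ on sets of size at least $k\ln(1/\beta)$. They also agree on every set $Q$ with $|Q\cap O|\le t$. For a uniformly random $O$ and a set $Q$ with $|Q|<k\ln(1/\beta)$,
\[
\Pr[|Q\cap O|\ge t]\le\binom{|Q|}{t}\Big(\frac{2k}n\Big)^t\le\Big(\frac{2ek\ln(1/\beta)}{\beta n}\Big)^t\le4^{-t}.
\]
A union bound over $\cQ$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cardinality}]
Take $c=\beta$, and let $C$ be large enough in terms of $\beta$. Let $g=h+\beta P_0$, where $0$ denotes the zero function. Let $\cQ$ be the trace of the given algorithm on $g$, and choose $O$ by Lemma~\ref{lem:hide2}. Define
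\[
f=h_O+\beta P_\pi,\qquad\text{where }\pi(S)=|S\cap O|\cdot\ind[S\notin\cQ].
\]
Both $f$ and $g$ are non-negative, monotone and submodular, and they agree on $\cQ$. By Observation~\ref{obs:trace}, the given algorithm obtains at most $1-\rho^k+\beta\le1-1/e+2\beta$ on $f$.

All the marginals of $f$ are positive, so Algorithm~\ref{alg:random} adds an element in every iteration. A given set of size $i$, where $t\le i<k$, is therefore equal to $S_i$ with probability at most
\[
i!/k^i\le t!/k^t\le(t/k)^t\le4^{-t}.
\]
Call a set $S$ of size less than $k$ \emph{exposed} if $S+u\in\cQ$ for some $u\notin S$. There are at most $k2^t$ exposed sets. Hence, with probability at least $1-k2^{-t}\ge1-\eps$, none of $S_t,\dots,S_{k-1}$ is exposed.

Suppose this happens, and let $t\le i<k$. By Observation~\ref{obs:planted} and the definition of $\pi$, every element of $O\setminus S_i$ has a strictly larger marginal at $S_i$ than every element outside $O\cup S_i$. As $|O\setminus S_i|\ge k$, the next element is taken from $O$. Thus $z(S_k)\ge k-2t$, and
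\[
f(S_k)\ge\min\{1-\beta,\;1-2t/k\}\ge1-3\beta.
\]
Since $f\le1$ everywhere, $1-3\beta\le\OPT\le1$. The theorem follows because $3\beta\le\eps$ and $(1-1/e+2\beta)/(1-3\beta)\le1-1/e+\eps$.
\end{proof}

\subsection{A Bad Example for Small Sample Spaces}\label{sec:space}

Without monotonicity, a small sample space does not preserve even the worst-case guarantee of Algorithm~\ref{alg:random}.

\begin{theorem}\label{thm:space}
For every non-empty $\Omega\subseteq\{1,\dots,k\}^k$, there is a non-negative submodular function on $O(k^2)$ elements on which Algorithm~\ref{alg:random} obtains at most $\frac{\log_2|\Omega|+3}{k}\cdot\OPT$ for every coin sequence in $\Omega$.
\end{theorem}

\begin{proof}
Let $t=\lfloor\log_2|\Omega|\rfloor+1$. We may assume $t<k$, as otherwise the claim is trivial. The ground set consists of an element $u^*$, a set $O$ of size $k$, and a set $F=\{e_{i,r}:1\le i\le t,\ 1\le r\le k\}$. Let
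\[
h(S)=\min\{|S\cap F|,t\}+\ind[u^*\in S]+|S\cap O|\cdot\ind[u^*\notin S].
\]
The last term is a directed cut function, so $h$ is non-negative and submodular.

Consider a prefix $(\omega_1,\dots,\omega_{i-1})$ of a sequence in $\Omega$, where $1\le i\le t$, and let $S=\{e_{1,\omega_1},\dots,e_{i-1,\omega_{i-1}}\}$. Let $r^*$ be a most common $i$-th entry among the sequences of $\Omega$ having this prefix. Set $\pi(S+u^*)=k+1-r^*$, and $\pi(S+e_{i,r})=k+1-r$ for every $r\ne r^*$. Each of these sets determines its prefix, so no set is assigned two values. Let $\pi$ be $0$ on all other sets, and let $f=h+P_\pi$.

At a set $S$ as above, all the marginals of $h$ equal $1$. Hence position $r^*$ of the sorted order holds $u^*$, and every other position $r\le k$ holds $e_{i,r}$. In each of the first $t$ iterations, a run that has not yet added $u^*$ therefore either adds it, or extends its prefix by an entry other than $r^*$. In the latter case, the number of sequences of $\Omega$ sharing its prefix drops by a factor of at least $2$. This cannot happen $t$ times, since $|\Omega|<2^t$. So every run adds $u^*$, and its output is worth at most $t+2\le\log_2|\Omega|+3$. On the other hand, $\OPT\ge h(O)=k$.
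\end{proof}

\section{Conclusions}

The worst-case guarantees of Double Greedy and Random Greedy can be obtained deterministically, but their performance on individual instances cannot. The best derandomization factor is $1/2$ for Double Greedy, and $1-1/e$ for Random Greedy on monotone functions. This is a phenomenon of the oracle model, and our functions do not have short descriptions. That is unavoidable: for any fixed class of $2^{\mathrm{poly}(n)}$ functions, sampling and a union bound yield polynomially many coin sequences that nearly preserve the expected value on the whole class.

Several questions remain open. We do not know whether Theorem~\ref{thm:space} has an analogue for Double Greedy, that is, whether polynomially many fixed coin sequences can guarantee a worst-case ratio of $1/2-\eps$. Our construction uses the fixed order of the elements, and the best factor may be different when the order is uniformly random. We have also not determined the best factor for Random Greedy on non-monotone functions, or whether the logarithmic factors in Theorem~\ref{thm:unconstrained} are needed.

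\end{document}
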